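\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Finite-time Formation Tracking of Multiple Manipulators under Switching Graphs: A Logarithmic Size Limit for Homogeneous Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time formation tracking of manipulators is often obtained from inverse dynamics and a homogeneous feedback of relative positions and velocities, with a position exponent $\alpha\in(0,1)$. We determine, up to a factor of four and an additive constant, how many manipulators such a feedback can coordinate when the graph switches among directed spanning trees rooted at the leader. If $n\le\log_2\frac1{1-\alpha}-7$, the standard power law with large damping achieves global finite-time tracking under arbitrary switching. If $n\ge4\log_2\frac1{1-\alpha}+C_0$, where $C_0$ is a large absolute constant, then every continuous, odd, memoryless homogeneous law with exponent $\alpha$, shared by all manipulators and applied joint by joint, fails to track globally, whatever its gains and whatever the dwell time. For undirected graphs of bounded weighted degree and fixed size, the power law with large damping succeeds when $1-\alpha$ is at most a small multiple of the least pinned Laplacian eigenvalue. A six-manipulator example shows that this linear dependence is optimal.
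\end{abstract}

\section{Introduction}

A team of robots that passes through a sequence of formations has to complete each one before the next is requested. Finite-time control is suited to this task. Since the links between robots change as they move, the convergence should also survive switching of the interaction graph.

For single integrators these two requirements are compatible. Fractional-power protocols give finite-time consensus on switching undirected graphs \cite{WX} and on switching directed graphs \cite{CR}. For second-order agents, finite-time protocols were developed in \cite{WH,LDL}, and homogeneity \cite{BB} became a standard design tool. Ge, Guan, Yang, Li and Wang \cite{Ge} applied it to multiple manipulator systems (MMSs) with a dynamic leader. They proved that a power law with any exponent $\alpha\in(0,1)$ and any positive gains achieves time-varying formation tracking on a fixed undirected graph that is reachable from the leader. Their Corollary~2, whose proof is omitted, asserts the same for switching graphs.

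Other results on switching leave this question unresolved. Distributed observers of the leader's position and velocity tolerate directed switching \cite{CRM,YAY}, but they require absolute positions and the exchange of position estimates. Motion-planning protocols \cite{MP} depend explicitly on time. For general switched homogeneous systems of negative degree, uniform asymptotic stability implies finite-time stability \cite{Orlov}. Centralized homogeneous designs give global finite-time stability under a common Lyapunov function, and local finite-time stability under a dwell time \cite{LPE}. The closest negative result is the scale fragility of Tegling, Bamieh and Sandberg \cite{TBS}: linear second-order consensus with fixed gains loses stability on certain growing directed graphs. That instability disappears when the gains are retuned for the size of the network.

We show that homogeneous finite-time control has a size limit that survives every retuning of the gains and every change in the shape of the law. The contributions are as follows.
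i) In contrast with \cite{TBS}, we treat all continuous, odd, memoryless homogeneous laws common to the agents, and allow the law to depend on $n$. None achieves global tracking on switching directed trees when $n\ge4\log_2\frac1{1-\alpha}+C_0$, under any dwell time (Theorem~\ref{t2}).
ii) We give explicit conditions on the exponent and the damping under which the power law of \cite{Ge} succeeds on arbitrarily switching directed graphs (Theorem~\ref{t1}). For unit weights and a bounded number of neighbours, the largest usable value of $1-\alpha$ is therefore $e^{-\Theta(n)}$ (Corollary~\ref{c1}).
iii) For each $\alpha$ we give four weighted undirected graphs on six manipulators that defeat the power law for all gains and all dwell times (Theorem~\ref{t3}). Thus Corollary~2 of \cite{Ge} is false as stated, and conditions on gains and dwell time alone cannot repair it.

Section~2 contains the model and two lemmas. Section~3 proves the bounds on the network size. Section~4 treats the undirected example, and Section~5 concludes.

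\section{Preliminaries}

\subsection{System formulation}

Consider $n$ manipulators
\begin{equation}\label{el}
\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\R^m,
\end{equation}
with known dynamics and positive definite inertia matrices. The leader is node $0$, with position $q_0$ and acceleration $a_0=\ddot q_0$.

A graph is given by weights $w_{ij}\ge0$ for $1\le i\le n$, $0\le j\le n$, with $w_{ii}=0$. Node $i$ has access to node $j$ when $w_{ij}>0$. The pinned Laplacian $\M\in\R^{n\times n}$ is defined by
\[
(\M s)_i=\sum_{j=0}^nw_{ij}(s_i-s_j),\qquad s_0=0 .
\]
The graph is \emph{undirected} if $\M$ is symmetric. It is a \emph{tree} if each manipulator $i$ has exactly one neighbour $\pi(i)$, with weight one, and iterating $\pi$ always leads to $0$. We then say that $i$ \emph{follows} $\pi(i)$.

A \emph{switching signal} is a right-continuous, piecewise constant map into a family $\mathfrak G$ of graphs, with finitely many switches in each bounded interval. It has \emph{dwell time} $\tau_D$ if each interval of constancy has length at least $\tau_D$. We assume:

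\medskip\noindent
\textbf{A1)} \emph{In every graph of $\mathfrak G$, each manipulator is reachable from the leader, and $\sum_jw_{ij}\le d$ for all $i$.}\\
\textbf{A2)} \emph{$\sup_t|\dot a_0(t)|<\beta$.}

\medskip\noindent
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and its induced matrix norm, and $D^+$ for the upper right Dini derivative. The map $\sig(y)^a=|y|^a\sgn y$ acts componentwise.

\subsection{Problem statement}

While the $s$th formation is requested, manipulator $i$ has a constant offset $\eta_{si}$, where $\sum_i\eta_{si}=0$. Put $\bar q_i=q_i-\eta_{si}-q_0$ and $\bar q_0=0$. \emph{Finite-time formation tracking} means that, from every initial state, all $\bar q_i$ reach zero in finite time and stay there if the formation is held. The centroid then coincides with the leader. Following \cite{Ge}, we use
\begin{equation}\label{ctrl}
\tau_i=\mathcal H_i(a_i+u_i)+\mathcal C_i\dot q_i+g_i,\qquad
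\dot a_i=-\beta\sgn\Big(\sum_{j=0}^nw_{ij}(a_i-a_j)\Big),
\end{equation}
where the estimator is understood in the sense of Filippov. The term $u_i$ is computed joint by joint from the relative errors $\bar q_i-\bar q_j$ and their derivatives.

Fix a joint, and let $x_i$ be the corresponding component of $\bar q_i$. Once $a_i=a_0$, we have $\ddot x_i=u_i$. Throughout,
\[
0<\alpha<1,\qquad\gamma=\frac{1+\alpha}2,\qquad\eps=1-\gamma=\frac{1-\alpha}2 .
\]
The \emph{power law} of \cite{Ge}, with linear shaping functions, gives
\begin{equation}\label{pd}
\ddot x=-k_1\sig(\M x)^\alpha-k_2\sig(\M\dot x)^{\alpha/\gamma},\qquad k_1,k_2>0 .
\end{equation}
We call $k=k_2(k_2/k_1)^{1/\alpha}$ its \emph{damping}.

On a tree, a memoryless time-invariant relative feedback that is common to all manipulators reduces to one function of two variables:
\begin{equation}\label{tree}
\ddot x_i=F(x_i-x_{\pi(i)},\ \dot x_i-\dot x_{\pi(i)}),\qquad x_0=0 .
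\end{equation}

\begin{definition}\label{def}
A \emph{homogeneous law with exponent $\alpha$} is a continuous function $F:\R^2\to\R$ such that
\[
F(-y,-z)=-F(y,z),\qquad F(\lambda y,\lambda^\gamma z)=\lambda^\alpha F(y,z)\quad(\lambda>0),\qquad F(1,0)<0 .
\]
\end{definition}

\begin{remark}
The last condition is necessary for tracking. Without it, a single follower released at rest does not move towards the leader. No smoothness or monotonicity is assumed. The definition covers \eqref{pd}, its edgewise version, and nested laws such as $-k_2\sig(z+k_1\sig(y)^\gamma)^{\alpha/\gamma}$ and $-k_2\sig(\sig(z)^{1/\gamma}+k_1y)^\alpha$. It does not restrict how a protocol combines several neighbours. In the negative results the leader is at rest and $a_i\equiv0$, so \eqref{pd} or \eqref{tree} holds from the start.
\end{remark}

\subsection{Homogeneity and switching}

Let $\Delta_\lambda(x,v)=(\lambda x,\lambda^\gamma v)$. Systems \eqref{pd} and \eqref{tree} have the following scaling property:
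\begin{equation}\label{scale}
x(t)\text{ is a solution under }\G(t)\quad\Longrightarrow\quad\lambda x(\lambda^{-\eps}t)\text{ is a solution under }\G(\lambda^{-\eps}t).
\end{equation}
Thus applying $\Delta_\lambda$ to the state multiplies all durations by $\lambda^\eps$.

We call $\mathfrak G$ \emph{$(K,\mu)$-contracting}, where $\mu>0$, if some norm on $\R^n$ satisfies
\[
|s|_\infty\le\|s\|\le K|s|_\infty,\qquad\|s-h\M s\|\le(1-\mu h)\|s\|+o(h)\quad(h\downarrow0)
\]
for every $s$ and every graph of $\mathfrak G$. The next lemma uses geometrically weighted sums of sorted states, a device from \cite{HT}.

\begin{lemma}\label{l1}
Suppose that \textbf{A1} holds.
\begin{enumerate}
\item[(a)] If all positive weights are at least $\underline w>0$, then $\mathfrak G$ is $(2,\mu)$-contracting with $\mu=\frac12\underline w\,(1+d/\underline w)^{1-n}$.
\item[(b)] If all graphs are undirected with $\lambda_{\min}(\M)\ge\mu>0$, then $\mathfrak G$ is $(\sqrt n,\mu)$-contracting.
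\end{enumerate}
\end{lemma}

\begin{proof}
For (b), use the Euclidean norm. For (a), put $\varrho=\underline w/(\underline w+d)\le\frac12$. Let $\|s\|$ be the maximum of $\sum_i\varrho^{i-1}|s_i|$ over all orderings of the coordinates. This norm is monotone in each $|s_i|$, and $|s|_\infty\le\|s\|\le2|s|_\infty$. For small $h$ the matrix $I-h\M$ is nonnegative, so it suffices to treat $s\ge0$. For small $h$, an ordering that is maximal for $s-h\M s$ is also maximal for $s$, and hence sorts $s$ decreasingly.

Take any such ordering $s_1\ge\dots\ge s_n$, and label the leader $n+1$, with $s_{n+1}=0$. Then
\[
\sum_i\varrho^{i-1}(\M s)_i=\sum_{l=1}^n(s_l-s_{l+1})\Big[\sum_{i\le l<j}\varrho^{i-1}w_{ij}-\sum_{j\le l<i\le n}\varrho^{i-1}w_{ij}\Big].
\]
By \textbf{A1}, some $i\le l$ has a neighbour $j>l$. Each bracket is therefore at least
\[
\underline w\varrho^{l-1}-d\sum_{i=l+1}^n\varrho^{i-1}=\underline w\varrho^{n-1}.
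\]
The whole sum is at least $\underline w\varrho^{n-1}s_1\ge\mu\|s\|$.
\end{proof}

The second lemma turns an averaged motion into a switching signal. It is a form of the extremal shift of Krasovskii and Subbotin \cite{KS}, and does not need uniqueness of solutions.

\begin{lemma}\label{l2}
Let $f_\pi:\R^{2n}\to\R^n$ be finitely many continuous maps. Let $r:\R\to\R^n$ be $C^2$ with period $T\ge3$, and suppose that
\begin{equation}\label{hull}
\ddot r(t)+[-1,1]^n\subset\conv_\pi\{f_\pi(r(t),\dot r(t))\}\qquad\text{for all }t .
\end{equation}
Put $e=x-r$, $\sigma=e+\dot e$ and $E=\max\{|e|,|\sigma|\}$. There are $\delta\in(0,\frac14]$, a step $h$ dividing $T$, and a rule for choosing $\pi$ at the multiples of $h$, with the following property. If $\ddot x=f_\pi(x,\dot x)+\chi(t)$, where $|\chi|\le\frac14$ whenever $E\le1$, and if $E(0)\le\delta$, then $E\le\delta$ on $[0,T]$ and $E(T)\le\delta/2$.
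\end{lemma}

\begin{proof}
At a sampling time $t_l$, write $\sigma_l=\sigma(t_l)$. By \eqref{hull} we can choose $\pi$ so that $g=f_\pi(r(t_l),\dot r(t_l))-\ddot r(t_l)$ satisfies $\sigma_l^Tg\le-|\sigma_l|$. We have $\dot\sigma=f_\pi(x,\dot x)-\ddot r+\dot e+\chi$. By uniform continuity, for small $\delta$ and all small $h$, we get $|\dot\sigma-g|\le\frac12$ on $[t_l,t_l+h]$ as long as $E\le2\delta$. In particular $|\dot\sigma|\le G$, with $G\ge1$ independent of $h$. Hence
\[
|\sigma(t_l+s)|^2\le|\sigma_l|^2-s|\sigma_l|+G^2s^2,\qquad0\le s\le h .
\]
If $|\sigma_l|\ge2G^2h$, this gives $|\sigma(t_l+s)|\le|\sigma_l|-s/4$. Otherwise $|\sigma(t_l+s)|\le3G^2h$. Choose $h$ with $3G^2h\le\delta/4$. By induction,
\[
|\sigma(t)|\le\max\{\delta-t/4,\ \delta/4\}.
\]
Since $\dot e=-e+\sigma$, also $|e|\le\delta$. So $E$ never reaches $2\delta$, and the estimates hold on $[0,T]$. For $t\ge1$ we have $|\sigma|\le\delta/4$, whence $|e(T)|\le\delta\exp(1-T)+\delta/4\le\delta/2$.
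\end{proof}

\section{Time-varying formation tracking under switching graphs}

We begin with a sufficient condition. Taking the exponent close to one, so that a linear design persists, is an idea from \cite{BB}. Here we need its explicit dependence on the network.

\begin{theorem}\label{t1}
Suppose that \textbf{A1} and \textbf{A2} hold and that $\mathfrak G$ is $(K,\mu)$-contracting. If
\begin{equation}\label{suff}
1-\alpha\le\frac{\mu}{48Kd}\qquad\text{and}\qquad k\ge\frac7\mu,
\end{equation}
then \eqref{ctrl} with the power law achieves finite-time formation tracking under every switching signal. Once the estimators and the errors have settled, a change of formation that moves each offset component by at most $\ell$ is completed within time
\[
\frac{5\,(3K\ell)^\eps}{c\,\eps},\qquad\text{where }c=(k_1/k_2)^{\gamma/\alpha}(2d)^{-\eps}.
\]
\end{theorem}

\begin{proof}
There are three steps. We remove the estimator, prove contraction at one scale, and extend it to all scales.

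\emph{Step 1.} Convergence of this estimator is known \cite{CRM}; we include the argument. For a fixed joint let $b(t)=\max_i(a_i-a_0)$. At almost every $t$, each maximizing error has derivative $\dot b$. If $b>0$, then by \textbf{A1} some maximizer $i$ has a neighbour with a smaller error, so $\dot a_i=-\beta$. Thus $\dot b\le-\beta+\sup|\dot a_0|<0$ almost everywhere on $\{b>0\}$. The minimum is treated in the same way, and $a_i=a_0$ after a finite time. The errors cannot escape before then, because the feedback has at most linear growth. It remains to study \eqref{pd}.

\emph{Step 2.} In the time variable $ct$, system \eqref{pd} becomes
\begin{equation}\label{norm}
\dot x=v,\qquad\dot v=-2dk\Big[\sig\Big(\frac{\M x}{2d}\Big)^\alpha+\sig\Big(\frac{\M v}{2d}\Big)^{\alpha/\gamma}\Big].
\end{equation}
Put $s=x+v$, $V=\max\{\|x\|,2\|s\|\}$ and $\Omega=\{V\le\frac23\}$. We have $\|v\|\le\frac32V$ and $|\M|_\infty\le2d$. So on $\Omega$ all arguments of $\sig$ in \eqref{norm} lie in $[-1,1]$. For $y\in[0,1]$ and $a\in[\alpha,1]$, concavity gives $0\le y^a-y\le1-\alpha$. Hence, on $\Omega$,
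\[
\dot x=-x+s,\qquad\dot s=-k\M s+v+\chi,\qquad\|\chi\|\le4Kdk(1-\alpha)\le\frac{k\mu}{12}.
\]
Let $\frac13\le V\le\frac23$. If $\|x\|=V$, then $D^+\|x\|\le-V/2$. If $2\|s\|=V$, then
\[
D^+(2\|s\|)\le-k\mu V+3V+\frac{k\mu}6\le\Big(3-\frac{k\mu}2\Big)V\le-\frac V2 .
\]
So $D^+V\le-V/2$ in this range. The set $\Omega$ is invariant, and every solution in it satisfies $V\le\frac13$ after time $2\ln2$.

\emph{Step 3.} The map $\Delta_{3/2}$ sends $x$ to $\frac32x$, and $s$ to $(\frac32)^\gamma s+(\frac32-(\frac32)^\gamma)x$. It therefore multiplies $V$ by at most $2$, so $\{V\le\frac13\}\subset\Delta_{2/3}\Omega$. By \eqref{scale}, each set $\Delta_\lambda\Omega$ is invariant and is carried into $\Delta_{2\lambda/3}\Omega$ within time $(2\ln2)\lambda^\eps$. These sets cover the state space. Since $1-(\frac23)^\eps\ge\eps/3$, a solution in $\Delta_\lambda\Omega$ reaches the origin within time
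\[
\frac{(2\ln2)\lambda^\eps}{1-(2/3)^\eps}\le\frac{5\lambda^\eps}\eps ,
\]
and stays there. After a change of formation, $v=0$ and $|x|_\infty\le\ell$, so we may take $\lambda=3K\ell$. Dividing by $c$ restores the original time.
\end{proof}

For trees, Lemma~\ref{l1} gives $\mu=2^{-n}$, and \eqref{suff} reads $1-\alpha\le2^{-n}/96$ and $k\ge7\cdot2^n$. The first inequality holds when $n\le\log_2\frac1{1-\alpha}-7$. The main result is that every homogeneous law is subject to an exponential restriction of this kind.

\begin{theorem}\label{t2}
There is an absolute constant $C_0$ with the following property. Let $0<\alpha<1$ and
\begin{equation}\label{size}
n\ge4\log_2\frac1{1-\alpha}+C_0 .
\end{equation}
For every homogeneous law $F$ with exponent $\alpha$ and every $\tau_D>0$, there are a switching signal among trees with dwell time $\tau_D$, a solution of \eqref{tree}, and a constant $c>0$ such that
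\[
|x(t)|_\infty\ge c\,(1+t)^{2/(1-\alpha)}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Two observations underlie the proof. First, place two manipulators midway between the leader and a distant point. They can take turns following the two ends, and by oddness they feel no mean force. Repeating this $L$ times connects the leader to within $2^{-L}$ times the original distance from that point. Second, the curves $z=by^\gamma$ are not straight, so one long link and two half-length return links leave a velocity margin of order $\eps$. This margin absorbs the remaining gap when $2^{-L}$ is of order $\eps$. Such a team is connected to the leader but can almost coast. It can then pull another team outwards, and the teams exchange roles.

We first construct the motions of the teams. Write $[r]=(r,\dot r)$ and
\[
\Sigma=\{(y,z):y\ge1,\ |z|\le y^\gamma\}\ \supset\ \{(y,z):y\ge1,\ z^2\le y\}.
\]

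\begin{lemma}\label{l3}
There are absolute constants $\Gamma\ge1$ and $\eps_0>0$ such that the following holds for every $\gamma\in(\frac12,1)$ and $b\in[-1,1]$. There are an integer $J\le\Gamma$, equal to $2$ if $\eps\le\eps_0$, and $40\pi$-periodic $C^2$ functions $P_j,\zeta_j$, $1\le j\le J$. These functions and their first two derivatives are bounded by $\Gamma$. At each time the indices split into \emph{active} and \emph{resting} ones, and each resting $j$ has an active partner $j'$. For all $\theta\in[\frac12,1]$ and $\kappa\in[0,1]$, the functions $r_j=\theta P_j+\kappa\zeta_j$ satisfy:
\begin{enumerate}
\item[(R1)] $[r_j]\in\Sigma$ for every $j$;
\item[(R2)] if $j$ is active, then $\ddot r_j\le-2$, $\zeta_j\ge3$ and $\dot\zeta_j=b\zeta_j^\gamma$;
\item[(R3)] if $j$ is resting, then $[r_{j'}-r_j]\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\omega=1/20$. Solve $\dot\zeta=b\zeta^\gamma$ with $\zeta(0)=3\exp(63)$ on $|\omega t|\le\pi$. While $\zeta\ge1$ we have $|\dot\zeta|\le\zeta$ and $|\ddot\zeta|=b^2\gamma\zeta^\alpha\le\zeta$. Hence $3\le\zeta\le3\exp(126)$. Multiply $\zeta$ by a fixed smooth cutoff that equals one for $|\omega t|\le2$ and vanishes near $\omega t=\pm\pi$, and extend it periodically. The result and its first two derivatives are bounded by an absolute constant $B\ge1$. Set
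\[
\vartheta_j=\omega t+\frac{2\pi j}J,\qquad\zeta_j(t)=\zeta(\vartheta_j/\omega),\qquad P_j(t)=X+\rho\,\phi(\vartheta_j).
\]
In both cases below, an active index has $\cos\vartheta_j\ge-\frac14>\cos2$. This gives the assertions on $\zeta_j$ in (R2).

\emph{Small $\eps$.} Take $J=2$ and $\phi(\vartheta)=\cos\vartheta-\frac18\cos2\vartheta$. Call $j$ active if $\cos\vartheta_j\ge-\frac14$. For an active index,
\[
\phi''(\vartheta_j)=\cos^2\vartheta_j-\cos\vartheta_j-\tfrac12\le-\tfrac3{16},\qquad\text{so}\qquad\ddot r_j\le-\tfrac3{32}\omega^2\rho+B .
\]
Fix $\rho\ge40B$ so that the last bound is at most $-2$, and define $\eps_0$ by $(3\rho)^{\eps_0}=2$.

If $j$ is resting, the other index $j'$ is active. The difference $P_{j'}-P_j=-2\rho\cos\vartheta_j$ lies in $[\rho/2,2\rho]$, and its derivative has modulus at most $\rho/10$. Since $2B\le\theta\rho/10$, the pair $(y,z)=[r_{j'}-r_j]$ satisfies
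\[
1\le\tfrac25\theta\rho\le y\le3\rho,\qquad|z|\le\tfrac15\theta\rho\le y/2 .
\]
For $\eps\le\eps_0$ we have $y/2\le y^\gamma$, which proves (R3).

\emph{The case $\eps>\eps_0$.} Take $\phi=\cos$. Fix $Y$ with
\[
\omega^2Y/2-B\ge2,\qquad(Y-1)/2-2B\ge(1+2B)^2,
\]
and put $\rho=4Y^2$, $J=\lceil2\pi\rho\rceil$. Call $j$ active if $\rho\cos\vartheta_j\ge Y$. The first inequality gives (R2).

For a resting $j$, choose $\vartheta'$ with $\rho\cos\vartheta'=\max\{-\rho\cos\vartheta_j,\,2Y\}$ and $\sin\vartheta'\sin\vartheta_j\ge0$. Then
\[
\rho\cos\vartheta'-\rho\cos\vartheta_j\ge Y,\qquad\rho\,|\sin\vartheta'-\sin\vartheta_j|\le\rho-\sqrt{\rho^2-4Y^2}\le1 .
\]
Some phase $\vartheta_{j'}$ is within $1/\rho$ of $\vartheta'$ modulo $2\pi$. This index is active, $P_{j'}-P_j\ge Y-1$, and $|\dot P_{j'}-\dot P_j|\le2\omega\le1$. The second inequality on $Y$ now gives (R3).

In both cases $r_j\ge(X-2\rho)/2-B$ and $|\dot r_j|\le\rho+B$. So (R1) holds for a sufficiently large absolute constant $X$. The numbers $B,\rho,J,X$ are bounded independently of $\gamma$ and $b$, which gives $\Gamma$.
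\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
There are four steps. We normalize $F$, assign periodic references to the manipulators, verify \eqref{hull}, and use scaling to obtain growth.

\emph{Step 1.} Put $A=2\Gamma+1$. The continuous function $c\mapsto\max_{|z|\le c}F(1,z)+Ac^2$ is negative at $0$ and tends to infinity. Let $c_*>0$ be a zero. The time change $t\mapsto c_*t$ replaces $F$ by the homogeneous law $c_*^{-2}F(y,c_*z)$. We may therefore assume that $\max_{|z|\le1}F(1,z)=-A$. Let $b\in[-1,1]$ attain this maximum. By homogeneity and oddness,
\begin{equation}\label{facts}
F\le-A\ \text{ on }\Sigma,\qquad F\ge A\ \text{ on }-\Sigma,\qquad F(y,by^\gamma)=-Ay^\alpha\quad(y>0).
\end{equation}
Apply Lemma~\ref{l3} with this $b$.

\emph{Step 2.} Put $L=\lceil\log_2(2\Gamma/\eps)\rceil$ and $N=\lceil A\Gamma\rceil$. Each index $j$ labels a team. Omitting $j$, the team occupies the following moving sites.
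\begin{center}
\begin{tabular}{lll}
\hline
site & reference & manipulators\\
\hline
$R_l$, $1\le l\le L$ & $(1-2^{-l})P$ & $2$ at each site\\
$Q$ & $R_L+\zeta$ & $N$\\
$S$ & $(Q+P)/2$ & $1$\\
$P$ & $P$ & $1$\\
\hline
\end{tabular}
\end{center}
The leader is the site $R_0=0$. The construction uses $J(2L+N+2)$ manipulators. For $\eps\le\eps_0$ this is $4L+2N+4$, and for $\eps>\eps_0$ it is bounded by an absolute constant. So it is at most the right side of \eqref{size} for a suitable $C_0$. Any further manipulators follow the leader and remain at zero; we disregard them.

Let $r^i$ be the reference of manipulator $i$, and let $r=(r^i)$. Each $r^i$ has the form $\theta P_j+\kappa\zeta_j$ of Lemma~\ref{l3}, so $|\ddot r^i|\le A-1$.

We claim that in an active team
\begin{equation}\label{key}
[Q-S]=[S-P]=\tfrac12[\zeta]-2^{-L-1}[P]\ \in\ \Sigma .
\end{equation}
Denote this pair by $(y,z)$. Since $2^{-L-1}\Gamma\le\eps/4$, property (R2) gives
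\[
y\ge\zeta/2-\eps/4\ge1,\qquad|z|\le\zeta^\gamma/2+\eps/4 .
\]
Moreover,
\[
(\zeta/2)^\gamma-\zeta^\gamma/2=(\zeta/2)^\gamma(1-2^{-\eps})\ge\eps/2 .
\]
The function $y\mapsto y^\gamma$ is $1$-Lipschitz on $[1,\infty)$, so $y^\gamma\ge(\zeta/2)^\gamma-\eps/4\ge|z|$. This proves \eqref{key}.

\emph{Step 3.} Let $f_\pi$ be the right side of \eqref{tree}. Fix a time, and evaluate all $f_\pi$ at $(r,\dot r)$. At each site choose one manipulator uniformly at random as its \emph{representative}; the leader represents $R_0$. In an active team, make the following links:
\begin{itemize}
\item the representatives form the chain $R_0,R_1,\dots,R_L,Q,S,P$, each following its predecessor;
\item the other manipulator at $R_l$ follows the manipulator at $P$;
\item the other $N-1$ manipulators at $Q$ follow the representative of $Q$.
\end{itemize}
In a resting team $j$, each manipulator follows the representative of the corresponding site of team $j'$. The chains start at the leader and all remaining manipulators are attached to them, so every outcome is a tree.

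We compute the expected accelerations. In an active team, a manipulator at $R_l$ has expected acceleration
\[
\tfrac12F(2^{-l}[P])+\tfrac12F(-2^{-l}[P])=0 .
\]
Since $F(0,0)=0$, a manipulator at $Q$ has expected acceleration $F([\zeta])/N=-A\zeta^\alpha/N\ge-1$. Both have $\ddot r^i\le-2$ by (R2). The manipulators at $S$ and $P$ have acceleration at least $A$, by \eqref{key} and \eqref{facts}. So do all resting manipulators, by (R3). On the other hand, by (R1), a manipulator that follows the leader has acceleration at most $-A$. Thus, for every $i$,
\begin{equation}\label{two}
\mathbb E(f_\pi)_i\ge\ddot r^i+1,\qquad F([r^i])\le\ddot r^i-1 .
\end{equation}

Now take any set $I$ of manipulators, and modify the random tree by making every member of $I$ follow the leader. The result is still a tree, and the accelerations outside $I$ do not change. Hence the vector with components $F([r^i])$ for $i\in I$ and $\mathbb E(f_\pi)_i$ for $i\notin I$ lies in $\conv_\pi\{f_\pi\}$. These vectors are the vertices of a box, which contains $\ddot r+[-1,1]^n$ by \eqref{two}. This proves \eqref{hull}.

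\emph{Step 4.} Apply Lemma~\ref{l2} with $T=40\pi$. Let $U$ and $U'$ be the sets of states with $E(0)\le\delta$ and $E(0)\le\delta/2$, respectively. Each state in $U$ is carried into $U'$ in time $T$ by a signal that switches only at multiples of $h$. Along the way $|x|_\infty\ge\frac34$, because $r^i\ge1$.

The compact set $U'$ lies in the interior of $U$, so $U'\subset\Delta_\nu U$ for some $\nu>1$. By \eqref{scale}, each state in $\Delta_\lambda U$ is carried into $\Delta_{\nu\lambda}U$ in time $T\lambda^\eps$, with dwell time $h\lambda^\eps$ and with $|x|_\infty\ge\frac34\lambda$.

Start at a scale $\lambda_0$ with $h\lambda_0^\eps\ge\tau_D$, and repeat. Cycle number $l\ge0$ has scale $\lambda_0\nu^l$ and ends before time $T(\lambda_0\nu^{l+1})^\eps/(\nu^\eps-1)$. The cycles fill $[0,\infty)$, and therefore $|x(t)|_\infty\ge c(1+t)^{1/\eps}$ for some $c>0$.
\end{proof}

Theorems~\ref{t1} and~\ref{t2} together locate the critical exponent.

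\begin{corollary}\label{c1}
Fix an integer $d\ge1$. Let $\mathfrak G$ consist of all directed graphs on $n$ manipulators that have weights in $\{0,1\}$ and satisfy \textbf{A1}. Consider the protocols that reduce on trees to a homogeneous law, and that achieve finite-time formation tracking under every switching signal in $\mathfrak G$. Let $\alpha^*(n,d)$ be the infimum of their exponents. Then
\[
\frac{(1+d)^{1-n}}{192\,d}\ \le\ 1-\alpha^*(n,d)\ \le\ 2^{-(n-C_0)/4}.
\]
The same bounds hold if only signals with a prescribed dwell time are admitted.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{t1} and Lemma~\ref{l1}(a). The family contains all trees, so the upper bound follows from Theorem~\ref{t2}.
\end{proof}

The obstruction also applies to laws that are homogeneous only near the origin, such as the saturated laws in \cite{Ge}.

\begin{corollary}\label{c2}
Let $\tilde F$ be continuous, and suppose that $\lambda^{-\alpha}\tilde F(\lambda y,\lambda^\gamma z)$ converges locally uniformly, as $\lambda\downarrow0$, to a homogeneous law with exponent $\alpha$. If \eqref{size} holds, then system \eqref{tree} with $\tilde F$ has a solution that stays away from the origin under a signal with positive dwell time. Under suitable signals, it also has solutions that start arbitrarily near the origin and leave a fixed neighbourhood of it.
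\end{corollary}

\begin{proof}
The hypothesis implies $\tilde F(0,0)=0$. Rescale a cycle of Step~4 from scale $\lambda$ to scale one. There is $\lambda_1>0$ such that, for $\lambda\le\lambda_1$, the deviation from the limiting law is a disturbance $\chi$ allowed by Lemma~\ref{l2}. Since $U'\subset U$, the cycle at scale $\lambda_1$ can be repeated forever. Alternatively, one can start at any smaller scale and multiply it by $\nu$ in each cycle until it exceeds $\lambda_1$.
\end{proof}

\begin{remark}
By \eqref{scale}, dividing an initial position error at rest by $\lambda$ divides the worst-case settling time over all signals by $\lambda^\eps$. To halve that time, the error must shrink by the factor $2^{1/\eps}$. For the protocols of Corollary~\ref{c1}, this factor is doubly exponential in $n$. On large switching networks, such laws are necessarily very close to the degree of a linear law.
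\end{remark}

\begin{remark}
Linear averaging over changing graphs is known to be exponentially slow in the worst case \cite{OT}. A linear law compensates with a larger gain: for $\alpha=1$, Step~2 of Theorem~\ref{t1} gives exponential stability for every $n$ when $k\mu\ge7$. For $\alpha<1$, the margin in \eqref{key} is independent of the gains.
\end{remark}

\begin{remark}
The constant $C_0$ produced by the proof is very large, so Theorem~\ref{t2} describes the scaling in $n$ and gives no numerical bound for small teams. The initial error in that theorem grows with $\tau_D$, which is consistent with local results under a dwell time such as those of \cite{LPE}.
\end{remark}

\section{A six-manipulator example}

This section returns to undirected graphs, the setting of the proofs in \cite{Ge}. The example is treated analytically.

Let $\G_1$ consist of the triangles $\{1,2,3\}$ and $\{4,5,6\}$. Let $\G_2$ consist of the triangles $\{1,2,6\}$ and $\{4,5,3\}$. Their edges have weight one, and every manipulator is linked to the leader with weight
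\[
p=\frac\eps{600}=\frac{1-\alpha}{1200}.
\]
Let $\G_3$ and $\G_4$ be obtained from $\G_1$ by changing the leader weights to $p'$ and $2p'$, respectively, where
\[
p'=\Big(\frac\alpha{20}\Big)^{1+1/\alpha}\frac{\alpha p}{C_1}.
\]
The absolute constant $C_1\ge1$ is fixed in the proof below. Assumption \textbf{A1} holds with $d=3$.

\begin{theorem}\label{t3}
Let $0<\alpha<1$. For all $k_1,k_2>0$ and every $\tau_D>0$, system \eqref{pd} has a solution whose state never vanishes and tends to infinity, under a signal in $\{\G_1,\dots,\G_4\}$ with dwell time $\tau_D$. If $\alpha kp\ge C_1$, alternating between $\G_1$ and $\G_2$ suffices.
\end{theorem}

\begin{proof}
In the time variable $(k_1/k_2)^{\gamma/\alpha}t$, both gains equal $k$. We study the limit of infinite damping, then large damping, and finally the remaining gains.

\emph{Step 1.} Consider the states $x=(\xi_1,\xi_1,\pm\xi_2,-\xi_1,-\xi_1,\mp\xi_2)$, with the upper signs under $\G_1$ and the lower signs under $\G_2$. Such an $x$ solves \eqref{pd} if
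\begin{equation}\label{red}
\ddot\xi=-k\big[\sig(M\xi)^\alpha+\sig(M\dot\xi)^{\alpha/\gamma}\big],\qquad M=\begin{pmatrix}1+p&-1\\-2&2+p\end{pmatrix}.
\end{equation}
A switch changes the signs of $\xi_2$ and $\dot\xi_2$. Note that $|M|_\infty\le5$ and $|M^{-1}|_\infty=1/p$.

Put $v^*(\xi)=-M^{-1}\sig(M\xi)^\gamma$. Let $\xi^\circ$ solve $\dot\xi^\circ=v^*(\xi^\circ)$, with $|\xi^\circ(0)-(1,-1)|_\infty\le\frac1{10}$. Then $y=M\xi^\circ$ obeys $\dot y=-\sig(y)^\gamma$. Since $|\dot y_i|\le|y_i|$ when $|y_i|\ge1$, on $[0,\frac14]$ we have
\[
1.4\le y_1\le2.25,\qquad2.8\le-y_2\le4.5 .
\]
The mean $\bar\xi=(2\xi_1^\circ+\xi_2^\circ)/3$ satisfies $3p\bar\xi=2y_1+y_2$. Using $2-2^\gamma\ge\eps$, we obtain
\[
3p\,\dot{\bar\xi}=|y_2|^\gamma-2y_1^\gamma\le(2^\gamma-2)y_1^\gamma+3p|\bar\xi|\le-\eps+3p|\bar\xi| .
\]
Thus $\dot{\bar\xi}\le-100$ whenever $|\bar\xi|\le100$. As $|\bar\xi(0)|\le1$, the number $\nu=-\bar\xi(\frac14)$ is at least $24$. Also $\xi_1^\circ-\xi_2^\circ=(y_1-y_2)/(3+p)$ lies in $[0,2.25]$. Therefore
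\begin{equation}\label{end}
|\xi^\circ(\tfrac14)+\nu(1,1)|_\infty\le\tfrac32 .
\end{equation}

\emph{Step 2.} For $1\le|y|\le5$, the function $\sig(y)^\gamma-y$ is bounded by $9\eps$ and its derivative by $3\eps$. Recall that $\eps/p=600$. On the convex set
\[
\mathcal D=\{\xi:\ 1\le(M\xi)_1\le5,\ \ 1\le-(M\xi)_2\le5\},
\]
it follows that $|v^*(\xi)|_\infty\le|\xi|_\infty+5400$, and that $v^*$ has Lipschitz constant at most $\Lambda=9001$. In particular $\xi^\circ$ is bounded on $[0,\frac14]$ by an absolute constant. The tube $|\xi-\xi^\circ(t)|_\infty\le\frac1{20}$ lies in $\mathcal D$. On it, $|v^*|_\infty\le W-1$ for an absolute constant $W\ge2$.

Let $\xi$ solve \eqref{red} with initial state in
\[
\mathcal K=\{|\xi-(1,-1)|_\infty\le\tfrac1{10},\ \ |\dot\xi|_\infty\le W\}.
\]
Take $\xi^\circ(0)=\xi(0)$, and put $e=\dot\xi-v^*(\xi)$. Then $|e(0)|_\infty\le2W$. As long as $\xi$ is in the tube and $|e|_\infty\le3W$,
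\[
\dot e=-k\big[\sig(M\dot\xi)^{\alpha/\gamma}-\sig(Mv^*)^{\alpha/\gamma}\big]-\tfrac{d}{dt}v^*(\xi),\qquad\big|\tfrac d{dt}v^*(\xi)\big|_\infty\le4\Lambda W .
\]
The arguments of $\sig$ lie in $[-20W,20W]$, where its difference quotients are at least $\alpha/(20W)$. If $|e_i|=|e|_\infty$, then $\sgn(e_i)(Me)_i\ge p|e|_\infty$. With $\varpi=\alpha kp/(20W)$, we obtain $D^+|e|_\infty\le-\varpi|e|_\infty+4\Lambda W$. Together with Gronwall's inequality, this gives
\[
|e(t)|_\infty\le2W\exp(-\varpi t)+\frac{4\Lambda W}\varpi,\qquad|\xi(t)-\xi^\circ(t)|_\infty\le\exp(\Lambda/4)\,\frac{(2+\Lambda)W}\varpi .
\]
Choose $C_1$ so that $\alpha kp\ge C_1$ makes the first bound less than $3W$ throughout and at most $1$ at $t=\frac14$, and makes the second bound less than $\frac1{20}$. The estimates then hold on all of $[0,\frac14]$.

By \eqref{end}, we have $|\xi(\frac14)+\nu(1,1)|_\infty\le2$ and $|\dot\xi(\frac14)|_\infty\le W$. Since $2/\nu<\frac1{10}$, the state after a switch lies in $-\Delta_\nu\mathcal K$. By oddness and \eqref{scale}, this can be repeated. A phase at scale $\lambda$ lasts $\lambda^\eps/4$, keeps $\xi$ in $\pm\lambda\mathcal D$, and multiplies the scale by at least $24$. Starting at a large scale gives any prescribed dwell time.

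\emph{Step 3.} Let $\alpha kp<C_1$. Give all six manipulators the same error $y$, and use $\G_3$ and $\G_4$. In the time variable $(kp'^{\,\alpha})^{1/2}t$,
\[
\ddot y=-\sig(jy)^\alpha-\kappa\sig(j\dot y)^{\alpha/\gamma},\qquad j\in\{1,2\},\qquad\kappa=(kp')^{\alpha/(1+\alpha)}\le\frac\alpha{20}.
\]
Start from rest at $y=1$. Use $j=2$ until $y=0$, and then use $j=1$. During the leftward motion, $\frac12\dot y^2\le2^\alpha/(1+\alpha)\le1$, so the damping term has modulus at most $3\kappa$. The energy balance gives
\begin{align*}
\tfrac12\dot y^2&\ge(1-y)\Big(\frac{2^\alpha}{1+\alpha}-3\kappa\Big)>0&&\text{for }0\le y<1,\\
\tfrac12\dot y^2&\ge\frac{2^\alpha-1}{1+\alpha}-6\kappa\ge\alpha\Big(\frac{\ln2}2-\frac3{10}\Big)>0&&\text{for }-1\le y\le0 .
\end{align*}
So $y$ passes $-1$. Beyond that point the deceleration is at least one, and $y$ comes to rest at some $-\nu<-1$ in finite time. Repeat this motion, reflected and dilated by $\nu$ each time. By \eqref{scale}, a large initial amplitude gives any prescribed dwell time.
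\end{proof}

\begin{remark}
For six manipulators, undirected graphs and $d=3$, Theorem~\ref{t1} gives tracking with large damping if $\lambda_{\min}(\M)\ge144\sqrt6\,(1-\alpha)$ for every graph. For $\alpha\ge\frac12$, the four graphs above satisfy $\lambda_{\min}(\M)\ge p'\ge c_0(1-\alpha)$, with an absolute constant $c_0>0$. The linear relation between $1-\alpha$ and $\mu$ in \eqref{suff} is therefore optimal up to a constant factor. The fixed-graph theorem of \cite{Ge} is not affected: it applies to each of the four graphs separately.
\end{remark}

\section{Conclusion}

For MMSs on switching directed trees, a common continuous, odd, memoryless homogeneous law with exponent $\alpha$ can guarantee global formation tracking for at most $4\log_2\frac1{1-\alpha}+C_0$ manipulators. Gain tuning and dwell time do not remove this limit. The power law attains it up to a factor of four and an additive constant. On undirected graphs, the power law needs in general an exponent condition tied to the least pinned Laplacian eigenvalue. The best leading coefficient, which lies between one and four, is not determined here. Discontinuous laws, laws that differ between manipulators, and position feedback with memory or explicit time dependence lie outside the impossibility theorem.

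\end{document}
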